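# A Timely Majority Suffices for Asynchronous SGD Under Random Communication Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for asynchronous stochastic gradient descent (SGD) usually depend on the maximum or the mean of the gradient staleness, unless the algorithm is modified to suppress stale gradients. We study the unmodified algorithm, with a constant step size, in a master–worker system whose workers never idle. The objective is smooth and possibly nonconvex, compute times have bounded mean residual life, and communication delays are i.i.d. with no moment assumption. We show that the convergence rate is controlled by any quantile of the uplink delay above the median, however late the remaining gradients are. The fraction one half is sharp: if exactly half of the gradients are timely, then for every step size some delay causes mean-square divergence on a quadratic. On the downlink, an arbitrarily low quantile suffices when broadcasts are frequent enough. When the workers hold different data, we also bound the error caused by uplink jitter and match this term on a quadratic example.**

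## I. Introduction

Large learning problems are often solved by a master that holds the parameters and by $n$ workers that compute stochastic gradients. In the simplest asynchronous scheme nobody waits. Workers compute continuously, messages travel in the background, and the master applies every gradient it receives. Some of these gradients were computed from old parameters. A designer needs to know how the resulting staleness affects the training time.

Al-Lawati and Draper [1] studied this system under random communication delays. Suppose the master updates after every $K$ gradients, and let $\mu$, $T_w$ and $T_m$ be the mean compute time, uplink delay and downlink delay. They bound the long-run expected staleness by

$$\frac nK\cdot\frac{T_w+T_m+\mu}{\mu},\tag{1}$$

and propose substituting (1) into convergence rates. However, a few very late messages can make (1) arbitrarily large, and heavy-tailed delays can make it infinite. Since late gradients are applied at full weight, one might expect the algorithm to slow down accordingly.

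In this paper we show that it does not, provided that the late gradients are a minority. We assume a smooth objective, independent delays and compute times with bounded mean residual life. Let $\lambda=n/\mu$ be the rate at which gradients are produced. Let $\theta$ be a time, no shorter than the mean residual compute time, within which

- a fraction $\frac12+\delta$ of the uplink messages arrive, and
- a fraction $K/(\lambda\theta)$ of the downlink messages arrive.

When all workers sample the same data distribution, a suitable constant step size gives a time-averaged expected squared gradient of order

$$\frac{L\Delta\,\theta}{T}+\sigma\sqrt{\frac{L\Delta}{\lambda T}}\tag{2}$$

after wall-clock time $T\ge\theta$. Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. The hidden constant is polynomial in $1/\delta$ and depends on nothing else. Thus the algorithm has the rate one would expect if every delay were at most $\theta$, although it never discards, reweights or clips a gradient.

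We prove that no such guarantee holds at $\delta=0$. We also treat workers with different data and a common delay distribution. In that case, variation in compute times enters our bound like sampling noise, whereas the effect of uplink jitter is of smaller order in the step size.

## II. Related Work

Early rates for asynchronous SGD depend on the maximum staleness [2]–[4]. Later analyses replace it by the average staleness or by the number of gradients in flight, using delay-adaptive rules or bounded gradients [5]–[7]. The recent preprint [8] matches the best known oracle complexity with a delay-independent constant step size. If each worker waits for a reply, at most $n$ gradients are in flight. In the system of [1], their mean number is about $\lambda(\mu+T_w)$, so bounds of this type again involve the mean delay.

The closest work is that of Attia, Gaash and Koren [9]. They obtain rates like (2) for every quantile of an arbitrary delay sequence, by forming minibatches and discarding stale gradients. They also show that unmodified constant-step SGD must depend on the maximum delay in their adversarial model. Our results show that under independent delays the unmodified method attains quantile rates above the median, and that it cannot do so in general at or below the median. Other robust methods use delay thresholds [10], staleness-dependent weights [11] or clipping [12]. Unbounded random delays are analyzed in [13]–[15] under moment or summability conditions.

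For heterogeneous data, rates of order $T^{-1/2}$ are known when the master assigns jobs at random [6], [16]. Shuffled schedules can give $T^{-2/3}$ [16], [17]. We obtain the latter rate with no scheduling when local gradients are exact, compute times are constant and the uplink delay has a finite mean.

Several ideas in our proofs have precedents. The scalar equation $\dot w(t)=-pw(t)-(1-p)w(t-\ell)$, $0\le p\le1$, is stable for all $\ell$ exactly when $p\ge\frac12$ [18]. Virtual iterates are used in [4], [19]. Correlated noise is analyzed over a horizon inversely proportional to the step size in [20]. The small count fluctuations of randomly displaced lattices are classical [21]. The main difficulty here is that the gradients depend on the earlier delays, while the number of gradients in flight may grow without bound.

## III. System Model

We use the hub-and-spoke system of [1] and allow the workers to hold different data. The goal is to minimize $F=\frac1n\sum_{i=1}^nF_i$ over $\mathbb R^d$. Each $\nabla F_i$ is $L$-Lipschitz, $F(w(0))-\inf F\le\Delta$, and

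$$\frac1n\sum_{i=1}^n\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2\quad\text{for all }w.$$

The setting of [1] is $\zeta=0$.

**Gradient Computation:** The $j$-th computation of worker $i$ lasts $X_i(j)>0$ and ends at $S_i(j)=\sum_{l\le j}X_i(l)$, when the next one begins. A computation at the point $x$ uses a fresh minibatch. It returns an unbiased estimate of $\nabla F_i(x)$ with variance at most $\sigma^2$. The compute times are i.i.d. copies of a variable $X$ with mean $\mu$, and we put $\lambda=n/\mu$. We assume bounded mean residual life:

$$\mathbb E[X-r\mid X>r]\le\kappa\quad\text{whenever }r\ge0\text{ and }\mathbb P(X>r)>0 .$$

Necessarily $\kappa\ge\mu$. For constant, uniform, exponential and shifted exponential times one can take $\kappa=\mu$.

The result reaches the master at time $S_i(j)+Y_i(j)$. The uplink delays $Y_i(j)\in[0,\infty)$ are i.i.d. copies of a variable $Y$. When $\zeta=0$ we also allow each worker to have its own uplink distribution. In that case $Y$ denotes the delay of a uniformly chosen worker.

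**Parameter Update:** The master takes gradients in order of arrival, with ties broken by index. After every $K$ of them it sets

$$w(k)=w(k-1)-\gamma\cdot(\text{sum of these }K\text{ gradients})$$

and broadcasts $w(k)$. The copy for worker $i$ is delayed by $Z_i(k)$, and these delays are i.i.d. copies of $Z\in[0,\infty)$. A worker begins each computation from the parameter of highest index that it has received. At equal times, deliveries and updates precede this choice. All compute times and delays, which we call the *timings*, are independent of each other and of the minibatches.

Let $M(t)$ be the number of updates made by time $t$. We measure performance by

$$\mathcal E(T)=\frac1T\int_0^T\mathbb E\big\|\nabla F\big(w(M(t))\big)\big\|^2dt .$$

**Gradient Staleness:** We describe the delays by any pair $\theta>0$, $\delta\in(0,\frac12]$ such that

$$\theta\ge\kappa,\qquad \mathbb P(Y\le\theta)\ge\frac12+\delta,\qquad \frac{\lambda\theta}{K}\,\mathbb P(Z\le\theta)\ge1.\tag{3}$$

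Such a pair exists for all delay distributions. The master makes about $\lambda\theta/K$ updates in time $\theta$, and this number takes the place of the expected staleness.

By Markov's inequality, (3) holds with $\delta=\frac14$ and $\theta=\max\{\kappa,4T_w,2T_m,2K/\lambda\}$. Hence, if $\kappa=\mu$ and $K\le n$, we can always make $\lambda\theta/K$ at most four times (1). It can be smaller than (1) by an arbitrary factor.

Finally, we define the *jitter* at time scale $h$ by

$$J(h)=\frac{\operatorname{Var}X}{\mu^2}+\max_i\ \mathbb E\min\Big\{1,\frac{|Y_i(1)-Y_i(2)|}{h}\Big\}.$$

## IV. Main Results

We first establish four lemmas, then the convergence bound (Theorem IV.5), and then its converse (Theorem IV.7). For the convergence bound we assume (3), fix $T\ge\theta$, and translate so that $w(0)=0$. The letter $C$ denotes absolute constants that may change between occurrences. Note that $1/\lambda\le\mu\le\theta$.

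We index computations by $s=(i,j)$. Computation $s$ starts at time $t_s$ from a point $x_s$, and its result arrives at $V_s=t_s+X_s+Y_s$. The result is $z_s+\xi_s$, where $z_s=\nabla F_i(x_s)$. For $t\in[t_s,t_s+X_s)$ we write $x_i(t)=x_s$ and $z_i(t)=z_s$. The *virtual iterate* contains every gradient that has arrived:

$$v(t)=-\gamma\sum_{s:V_s\le t}(z_s+\xi_s).$$

Both $w(M(t))$ and $x_i(t)$ are obtained from this sum by omitting some of its latest terms.

All processes are zero at negative times, and $\|f\|_T^2=\mathbb E\int_0^T\|f(t)\|^2dt$. Convolution with a probability distribution on $[0,\infty)$ does not increase this norm. Put

$$Q=\mathbb E\sum_{s:t_s\le T}\|z_s\|^2,\qquad P=\frac Q\lambda+\frac{\sigma^2T}{\lambda\theta}.$$

These quantities, and the norms used below, are finite. Indeed, given the timings, the root mean square of an iterate made of $N$ gradients is $O((1+\gamma L)^N)$. The number of computations started by time $T$ has all exponential moments, because $\mathbb P(S_i(r)\le T)\le e^{bT}(\mathbb Ee^{-bX})^r$ for every $b>0$.

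We use two orthogonality relations. Order the computations by starting time, with ties broken by worker. The worker, starting time and starting point of a computation are determined by the downlink delays and by the compute times, uplink delays and minibatches of earlier computations. Its own $X_s$, $Y_s$ and minibatch are fresh. Orthogonality of martingale differences therefore gives the following for sums over $t_s\le T$.

- **(O1)** Let $c_s$ be a function of $(s,t_s,X_s,Y_s)$ with mean zero and bounded second moment over $(X_s,Y_s)$. Then $\mathbb E\|\sum c_sz_s\|^2=\mathbb E\sum c_s^2\|z_s\|^2$. The same holds with $\|z_s\|$ in place of $z_s$.
- **(O2)** If the $c_s$ are bounded functions of the timings, then $\mathbb E\|\sum c_s\xi_s\|^2\le\sigma^2\,\mathbb E\sum c_s^2$.

We also use the history in wall-clock time. Let $\mathcal F_t$ be generated by the computations completed by time $t$, including their uplink delays and minibatches, and by the downlink delays of the updates made by time $t$. Given $\mathcal F_t$, each worker's next completion is at most $\kappa$ away in expectation.

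**Lemma IV.1.** *The following hold.*

*(a) The expected number of arrivals is at most $2\lambda\theta$ in any interval of length $\theta$, and at most $2\lambda T$ in $[0,T]$.*

*(b) $\sum_{r\ge0}\mathbb P(S_i(r)\le\theta)^{1/2}\le C\theta/\mu$.*

*(c) A variable $R\ge0$ with density $\rho(r)=\mathbb P(X>r)/\mu$ satisfies $\mathbb P(R>r)\le e^{-r/\kappa}$. Moreover, $J(h)\le\mathbb EX^2/\mu^2\le2\kappa/\mu$.*

*Proof.* Wald's identity at the first completion after $t$ gives

$$\sum_{r\ge0}\mathbb P(S_i(r)\le t)\le\frac{t+\kappa}{\mu}.\tag{4}$$

This proves the second claim in (a). Restarting at the first completion in an interval of length $\theta$ shows that a worker has at most $2\theta/\mu$ completions there in expectation. Averaging over the independent shift $Y_i(j)$ proves the first claim.

The terms in (4) are nonincreasing, so $\mathbb P(S_i(r_0)\le\theta)\le\frac12$ for $r_0=\lceil4\theta/\mu\rceil$. By independence, $\mathbb P(S_i(r)\le\theta)\le2^{-\lfloor r/r_0\rfloor}$, which gives (b).

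Finally, $\mathbb P(R>r)=\mathbb E(X-r)_+/\mu\le\kappa\rho(r)$. Integrating this differential inequality gives the tail bound. Hence $\mathbb EX^2=2\mu\,\mathbb ER\le2\mu\kappa$. ∎

The next lemma uses the fact that a recent broadcast can overtake older ones.

**Lemma IV.2.** *Let $0\le t\le t'$. Given $\mathcal F_t$, the probability that $x_i(t')$ omits a gradient that arrived by time $t$ is at most $(47/48)^{\lfloor(t'-t)/(22\theta)\rfloor}$. The same holds for $w(M(t'))$.*

*Proof.* Condition on $\mathcal F_t$ and let $q=\lceil8\theta/\mu\rceil$. A worker's next $q$ completions take expected time at most $\kappa+(q-1)\mu\le9\theta$. They therefore occur by $t+18\theta$ with probability at least $\frac12$.

Among these $nq$ gradients, let $W$ count those that are sent by $t+18\theta$ and have delay at most $\theta$. Then $W\le nq$ and $\mathbb EW\ge nq/4$. Hence $W\ge nq/8\ge\lambda\theta$ with probability at least $\frac18$. On this event the master makes at least $r=\lfloor\lambda\theta/K\rfloor\ge\lambda\theta/(2K)$ updates in $(t,t+19\theta]$.

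The delays to worker $i$ of the first $r$ updates after $t$ are independent of $W$. By (3), one of them is at most $\theta$ with probability at least $1-e^{-1/2}>\frac13$. If both events occur, then by $t+20\theta$ the worker holds a parameter containing all arrivals up to $t$. Given $\mathcal F_{t+20\theta}$, it starts a new computation within a further $2\theta$ with probability at least $\frac12$.

Each period of length $22\theta$ thus succeeds with conditional probability at least $1/48$. One success suffices, because a worker never returns to an older parameter. The master's parameter is at least as recent as any worker's. ∎

**Lemma IV.3.** *Let $x(t)$ be any of $x_i(t)$, $w(M(t))$, $(\rho*v)(t)$, or $v(t-r)$ with a fixed $r\in[0,\theta]$. Then*

$$\|v-x\|_T^2+\theta\,\mathbb E\|v(T)-x(T)\|^2\le C(\gamma\lambda\theta)^2P .$$

*Proof.* We first show that independent delays cannot make gradients pile up. Let $y_s=\|z_s\|\mathbf 1\{t_s\le T\}$ and $Q_i=\mathbb E\sum_jy_{i,j}^2$. Define

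$$m(t)=\sum_sy_s\mathbf 1\{t-\theta<V_s\le t\},\qquad m_i(t)=\sum_jy_{i,j}\mathbf 1\{t-\theta<t_{i,j}\le t\}.$$

Expanding the square gives

$$\int_{\mathbb R}m_i^2\le2\theta\sum_{r\ge0}\sum_jy_{i,j}\,\mathbf 1\{t_{i,j+r}-t_{i,j}\le\theta\}\;y_{i,j+r}.$$

The indicator depends only on $X_i(j),\dots,X_i(j+r-1)$, so it is independent of $y_{i,j}$. By Cauchy–Schwarz, the inner sum has expectation at most $Q_i\,\mathbb P(S_i(r)\le\theta)^{1/2}$. Lemma IV.1(b) then gives $\mathbb E\int m_i^2\le C\theta^2Q_i/\mu$.

Let $\pi_i$ be the distribution of $X_i(1)+Y_i(1)$. Averaging each indicator in $m$ over its own $(X_s,Y_s)$ produces $\sum_i\pi_i*m_i$. By (O1), the remainder has expected squared integral at most $\theta Q$. Therefore

$$\mathbb E\int_{\mathbb R}m^2\le2\theta Q+2n\sum_i\mathbb E\int_{\mathbb R}m_i^2\le C\lambda\theta^2Q .\tag{5}$$

For $t'\in(t-\theta,t]$ we have $m(t)\le m(t')+m(t'+\theta)$. Squaring and integrating over $t'$ gives

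$$\theta\,\mathbb E\,m(t)^2\le C\lambda\theta^2Q\quad\text{for every }t.\tag{6}$$

By Jensen's inequality we may replace $(\rho*v)(t)$ by $v(t-R)$, treating $R$ as an additional independent timing. In every case $x(t)$ then omits a set $\mathcal O$ of terms of $v(t)$, and this set is determined by the timings.

Fix $t\le T$. Let $H_j$ be the event that $\mathcal O$ contains a gradient that arrived by $t-j\theta$. This event is empty if $t-j\theta<0$. Otherwise, Lemmas IV.1(c) and IV.2 give $\mathbb P(H_j\mid\mathcal F_{t-j\theta})\le Ce^{-j/C}$. By Cauchy–Schwarz,

$$\Big\|\sum_{s\in\mathcal O}z_s\Big\|^2\le\Big(\sum_{j\ge0}\mathbf 1_{H_j}m(t-j\theta)\Big)^2\le C\sum_{j\ge0}(j+1)^2\,\mathbf 1_{H_j}\,m(t-j\theta)^2 ,$$

and $m(t-j\theta)$ is $\mathcal F_{t-j\theta}$-measurable. The same decomposition and Lemma IV.1(a) give $\mathbb E|\mathcal O|\le C\lambda\theta$. Using (O2) for the noise, we obtain

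$$\mathbb E\|v(t)-x(t)\|^2\le C\gamma^2\Big(\lambda\theta\sigma^2+\sum_{j\ge0}(j+1)^2e^{-j/C}\,\mathbb E\,m(t-j\theta)^2\Big).$$

The claim follows from (5), (6) and $T\ge\theta$. ∎

We now smooth the virtual iterate over a longer time $h\ge\theta$. Let $\phi(t)=h^{-1}e^{-t/h}$ for $t\ge0$, and let $u=\phi*\rho*v$. Then $u$ is continuously differentiable, $u(0)=0$, and

$$h\,u'=\rho*v-u.\tag{7}$$

The filter $\rho$ is chosen so that the random arrivals differ from a fixed linear filter of the workers' gradients by an exact martingale sum.

**Lemma IV.4.** *Let $\beta=J(h)/(\lambda h)+\theta^2/h^2$, and let $\pi_i$ be the distribution of $X_i(1)+Y_i(1)$. On $[0,T]$,*

$$-\frac{u'}{\gamma\lambda}=\frac1n\sum_{i=1}^n\phi*\pi_i*z_i+e_1,\qquad\text{where}\quad\|e_1\|_T^2\le C\Big(\beta P+\frac{\sigma^2T}{\lambda h}\Big).$$

*Proof.* For a computation $s$ of worker $i$, define

$$A_s(t)=(\phi*\rho)(t-X_s-Y_s),\qquad B_s(t)=\frac1\mu\int_0^{X_s}(\phi*\pi_i)(t-r)\,dr .$$

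Both have expectation $(\phi*\rho*\pi_i)(t)$. By the definition of $u$, we have $-u'(t)/\gamma=\sum_s(z_s+\xi_s)A_s(t-t_s)$. The computations of worker $i$ tile the time axis, so the sum of $z_sB_s(t-t_s)$ over that worker equals $\mu^{-1}(\phi*\pi_i*z_i)(t)$. The identity therefore holds with

$$\lambda e_1(t)=\sum_sz_s\,(A_s-B_s)(t-t_s)+\sum_s\xi_sA_s(t-t_s).$$

Only terms with $t_s\le T$ contribute on $[0,T]$. Direct integration gives

$$\int\phi^2=\frac1{2h},\qquad\int\big(\phi(t-r)-\phi(t-r')\big)^2dt=\frac{1-e^{-|r-r'|/h}}h .$$

Convolution with $\rho$ or $\pi_i$ can only decrease these integrals. Write each variance as half the mean squared difference of two independent copies. This gives

$$\int\operatorname{Var}A_s\le\frac1{2h}\Big(\mathbb E\min\Big\{1,\frac{|Y_i(1)-Y_i(2)|}h\Big\}+\frac{2\mu}h\Big),\qquad\int\operatorname{Var}B_s\le\frac{\operatorname{Var}X}{2h\mu^2}.$$

Hence $\int\mathbb E(A_s-B_s)^2\le(J(h)+2\mu/h)/h$. By (O1), (O2) and Lemma IV.1(a),

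$$\lambda^2\|e_1\|_T^2\le\frac{2Q}h\Big(J(h)+\frac{2\mu}h\Big)+\frac{2\lambda\sigma^2T}h .$$

Since $Q\le\lambda P$ and $\mu/\lambda\le\theta^2$, the claim follows. ∎

We can now state the convergence bound.

**Theorem IV.5.** *There are absolute constants $c\in(0,1)$ and $C$ with the following property. In the model of Sec. III, let $(\theta,\delta)$ satisfy (3). Choose any $h\ge\theta/(c\delta)^2$ and the step size $\gamma=c\delta/(L\lambda h)$. Then, for every $T\ge\theta$,*

$$\mathcal E(T)\le\frac C{\delta^2}\left[\frac{L\Delta\,h}T+\frac{\sigma^2+\zeta^2J(h)}{\lambda h}+\frac{\zeta^2\theta^2}{h^2}\right].\tag{8}$$

Every step size $0<\gamma\le(c\delta)^3/(L\lambda\theta)$ is of this form. In the proof we make no attempt to show that a late gradient resembles the current one. The late gradients together form a delayed copy of the gradient signal. Its norm is at most their share of the traffic times the norm of that signal, so the timely majority outweighs it.

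*Proof.* Put $a=L\gamma\lambda h=c\delta$, and let $G(t)=\nabla F(u(t))$ for $t\ge0$. Define

$$\Gamma=\|G\|_T,\qquad U=\frac{\|u'\|_T}{\gamma\lambda},\qquad\Xi=L\Delta h+\beta\zeta^2T+\frac{\sigma^2T}{\lambda h}.$$

The bracket in (8) is $\Xi/T$. By Lemma IV.1(c), $\beta\le3\theta/h\le3a^2$. Also $(L\gamma\lambda\theta)^2=a^2\theta^2/h^2\le a^2\beta$. The constants $C$ in Steps 1–3 do not depend on $c$.

*Step 1: Bounding $P$.* Lemma IV.3 and (7) show that, for $x$ equal to $v$, $x_i$ or $w(M(\cdot))$,

$$L\|x-u\|_T\le Ca\sqrt{\beta P}+aU.\tag{9}$$

Since $X_s$ is independent of $(t_s,z_s)$, we have $\mu Q=\mathbb E\sum_{t_s\le T}X_s\|z_s\|^2$. The computation in progress at time $T$ has conditional mean residual time at most $\theta$. Hence

$$\frac Q\lambda\le\frac1n\sum_i\Big(\|z_i\|_T^2+\theta\,\mathbb E\|z_i(T)\|^2\Big).$$

Compare $z_i(t)$ with $\nabla F_i(v(t))$. Compare $z_i(T)$ with $\nabla F_i(v(T-r))$, and integrate over $r\in[0,\theta]$. By Lemma IV.3, the $i$-th summand is at most $C\|\nabla F_i(v)\|_T^2+Ca^2\beta P$. Now $\frac1n\sum_i\|\nabla F_i\|^2\le\|\nabla F\|^2+\zeta^2$, so (9) gives

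$$Q/\lambda\le C\big(\Gamma^2+a^2U^2+\zeta^2T+a^2\beta P\big).$$

For small $c$ the last term can be absorbed, and

$$P\le C\Big(\Gamma^2+a^2U^2+\zeta^2T+\frac{\sigma^2T}{\lambda\theta}\Big).$$

Multiplying by $\beta$ and using $\beta\le3\theta/h\le3a^2$, we get

$$\beta P\le C\big(a^2\Gamma^2+a^2U^2+\Xi\big).\tag{10}$$

*Step 2: Separating timely and late gradients.* Let $\nu=\frac1n\sum_i\phi*\pi_i$. Either all $\pi_i$ coincide or all $\nabla F_i$ coincide. In both cases $\frac1n\sum_i\phi*\pi_i*\nabla F_i(u)=\nu*G$. By (9),

$$\frac1n\sum_i\phi*\pi_i*z_i=\nu*G+e_2,\qquad\|e_2\|_T\le Ca\sqrt{\beta P}+aU .$$

The measure $\nu$ is the distribution of an independent sum $E+X+Y$, where $E$ is exponential with mean $h$. Let $p=\mathbb P(Y\le\theta)$. Conditioning on whether $Y\le\theta$ gives $\nu=p\nu_1+(1-p)\nu_2$. Here $\nu_1$ and $\nu_2$ are probability distributions on $[0,\infty)$, and $\nu_1$ has mean at most $3h$. Nothing more is needed about $\nu_2$.

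On $[0,T]$ the function $G$ is absolutely continuous, with $\|G'\|\le L\|u'\|$ and $\|G(0)\|^2\le2L\Delta$. Thus, for every $r\ge0$,

$$\|G(\cdot-r)-G\|_T\le rL\|u'\|_T+\sqrt{2L\Delta r}.$$

Averaging over $r\sim\nu_1$ shows that $e_3=p(\nu_1*G-G)$ satisfies $\|e_3\|_T\le3aU+\sqrt{6L\Delta h}$. With $e=e_1+e_2+e_3$, Lemma IV.4 becomes

$$-\frac{u'}{\gamma\lambda}=p\,G+(1-p)\,\nu_2*G+e .\tag{11}$$

*Step 3: Bounding the error.* The three error estimates and (10) give $\|e\|_T^2\le C(a^2\Gamma^2+a^2U^2+\Xi)$. By (11), $U\le\Gamma+\|e\|_T$. Since $a=c\delta$, we can now fix $c$ so small that

$$\|e\|_T\le\delta\Gamma+C\sqrt\Xi,\qquad U\le2\Gamma+C\sqrt\Xi.\tag{12}$$

*Step 4: Descent.* By the chain rule, $-\int_0^T\langle G,u'\rangle\,dt=F(0)-F(u(T))\le\Delta$. Take the inner product of (11) with $G$, integrate and take expectations. Since $\|\nu_2*G\|_T\le\Gamma$ and $2p-1\ge2\delta$,

$$\frac\Delta{\gamma\lambda}\ge p\Gamma^2-(1-p)\Gamma^2-\Gamma\|e\|_T\ge\delta\Gamma^2-C\Gamma\sqrt\Xi\ge\frac\delta2\Gamma^2-\frac{C\Xi}\delta .$$

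The left side equals $L\Delta h/(c\delta)\le\Xi/(c\delta)$. Hence $\Gamma^2\le C\Xi/\delta^2$. Finally, (9), (10) and (12) give

$$T\,\mathcal E(T)\le C(\Gamma^2+\beta P+U^2)\le C\,\Xi/\delta^2.\qquad∎$$

**Corollary IV.6.** *Assume the model of Sec. III and (3).*

*(a) Let $\bar\sigma^2=\sigma^2+\zeta^2\,\mathbb EX^2/\mu^2$. For every $T\ge\theta$, some constant step size gives*

$$\mathcal E(T)\le\frac C{\delta^4}\left[\frac{L\Delta\theta}T+\bar\sigma\sqrt{\frac{L\Delta}{\lambda T}}+\Big(\frac{L\Delta\zeta\theta}T\Big)^{2/3}\right].$$

*(b) Suppose that $\sigma=0$, $X$ is constant, and $\mathbb EY^\alpha<\infty$ for some $\alpha\in(0,1]$. Then a constant step size depending on $T$ gives $\mathcal E(T)=O(T^{-(1+\alpha)/(2+\alpha)})$ as $T\to\infty$.*

*Proof.* For (a), use $J(h)\le\mathbb EX^2/\mu^2$. Take $h$ to be the largest of $\theta/(c\delta)^2$, $\bar\sigma\sqrt{T/(L\Delta\lambda)}$ and $(\zeta^2\theta^2T/(L\Delta))^{1/3}$. For (b), note that $J(h)=O(h^{-\alpha})$ and take $h$ proportional to $T^{1/(2+\alpha)}$. ∎

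For $\zeta=0$, part (a) is (2). For fixed $\delta$ and $\varepsilon\le L\Delta$, the algorithm then reaches $\mathcal E\le\varepsilon$ in time

$$O\!\left(\frac{L\Delta}\varepsilon\Big(\theta+\frac{\mu\sigma^2}{n\varepsilon}\Big)\right).\tag{13}$$

This expresses convergence in terms of system parameters, as sought in [1], with no reference to the mean delays.

For comparison, suppose the compute time is a constant $\mu$ and the latency between workers is a constant of order $\theta$. For small $\varepsilon$, [22, Theorem 1] shows that every zero-respecting method needs time of order at least

$$\frac{L\Delta}{\varepsilon(1+\log n)}\min\Big\{\mu+\frac{\mu\sigma^2}\varepsilon,\ \theta+\frac{\mu\sigma^2}{n\varepsilon}\Big\}.$$

Hence, when $\theta\le\mu\sigma^2/\varepsilon$, no such method improves on (13) by more than a logarithmic factor uniformly over the delays satisfying (3).

Next, we show that neither the majority condition nor the uplink jitter term can be removed.

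**Theorem IV.7.** *Let $X\equiv\mu$, $Z\equiv0$, $K=1$ and $\sigma=0$. Let $F(w)=Lw^2/2$ on $\mathbb R$, with $w(0)\ne0$. Write $w_t=w(M(t\mu))$ for integers $t\ge0$. Fix $n$ and $\gamma>0$.*

*(a) Let all $F_i=F$, and let $Y$ equal $0$ or $\ell\mu$ with probability $\frac12$ each. For every sufficiently large integer $\ell$, $\mathbb Ew_t^2$ grows exponentially in $t$.*

*(b) Let all $F_i=F$. Suppose a fraction $p\in(0,\frac12)$ of the workers have uplink delay $0$ and the others have delay $\ell\mu$. For every sufficiently large integer $\ell$, the deterministic sequence $w_t$ is unbounded.*

*(c) Let $n$ be even and $\gamma nL\le1$. Let $F_i(w)=F(w)+\epsilon_i\zeta w$, with signs $\epsilon_i=\pm1$ that sum to zero. For every common distribution of $Y$ on $\{0,\mu,2\mu,\dots\}$, with $Y'$ an independent copy,*

$$\liminf_{t\to\infty}\mathbb E\,F'(w_t)^2\ge\frac{\gamma L\zeta^2}{8\pi}\,\mathbb E\min\{1,\gamma L\lambda|Y-Y'|\}.$$

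In (a), condition (3) holds with $\theta=\mu$ and $\delta=0$. In (c), substituting $\gamma L\lambda=c\delta/h$ gives the uplink part of the term $\zeta^2J(h)/(\lambda h)$ in (8), up to a factor depending only on $\delta$.

*Proof.* Let $\eta=\gamma nL$, $D=Y/\mu$, $q_j=\mathbb P(D=j)$ and $\hat q(z)=\sum_jq_jz^j$. Define $r_t=0$ for $t<0$, $r_0=1$, and $r_{t+1}=r_t-\eta\sum_jq_jr_{t-j}$ for $t\ge0$. As power series,

$$\sum_{t\ge0}r_tz^t=\frac1{1-z+\eta z\hat q(z)}.\tag{14}$$

In case (b) we have $w_t=r_tw_0$. Substitute $z=e^{s/\ell}$. As $\ell\to\infty$, the denominator in (14) converges locally uniformly to $\eta(p+(1-p)e^s)$. This function has a zero with real part $\log(p/(1-p))<0$. By Hurwitz's theorem, (14) has a pole in the open unit disc for all large $\ell$. This proves (b).

We treat (a) and (c) together, with $\zeta=0$ in (a). Let $\mu D_{ij}$ be the delay of the gradient that worker $i$ evaluates at $w_j$. Then

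$$w_{t+1}=w_t-\gamma\sum_{j\le t}\sum_i\mathbf 1\{D_{ij}=t-j\}\,(Lw_j+\epsilon_i\zeta).$$

Centering the indicators and solving the linear recursion gives

$$w_t=r_tw_0-\gamma\sum_{j<t}\sum_i\big(r_{t-1-j-D_{ij}}-\mathbb E\,r_{t-1-j-D}\big)(Lw_j+\epsilon_i\zeta).$$

The summands are orthogonal by (O1). Therefore $\Phi_t=L^2\,\mathbb Ew_t^2$ satisfies

$$\Phi_t=r_t^2\Phi_0+\sum_{j<t}b_j\,(\Phi_{t-1-j}+\zeta^2),\qquad b_j=\gamma L\eta\operatorname{Var}(r_{j-D}).\tag{15}$$

Let $\psi(\ell)=\sum_t(r_t-r_{t-\ell})^2$, and let $D'$ be an independent copy of $D$. Then

$$\Lambda:=\sum_{j\ge0}b_j=\tfrac12\gamma L\eta\;\mathbb E\,\psi(|D-D'|).$$

Convolving the sequence $(r_t-r_{t-\ell})_t$ with the summable coefficients of the denominator in (14) gives the coefficients of $1-z^\ell$. If $\psi(\ell)<\infty$, Parseval's identity therefore yields

$$\psi(\ell)\ge\frac1\pi\int_0^\pi\frac{2-2\cos\ell\omega}{\big(\omega+\eta|\hat q(e^{\mathrm i\omega})|\big)^2}\,d\omega .\tag{16}$$

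The inequality is trivial if $\psi(\ell)=\infty$.

For (c), let $\ell\ge1$ and $\Omega=\max\{\eta,1/\ell\}\le1$. On $[0,3\Omega]$, the denominator in (16) is at most $16\Omega^2$. The numerator has integral at least $6\Omega-2/\ell\ge4\Omega$ there. Hence $\psi(\ell)\ge\min\{1/\eta,\ell\}/(4\pi)$, and

$$\Lambda\ge\frac{\gamma L}{8\pi}\,\mathbb E\min\{1,\eta|D-D'|\}.$$

By (15), $\liminf_t\Phi_t\ge\Lambda\zeta^2$. This proves (c).

For (a), we have $|\hat q(e^{\mathrm i\omega})|=|\cos(\ell\omega/2)|$. For each $j\ge0$ with $\omega_j=(2j+1)\pi/\ell\le1$, consider the interval $|\omega-\omega_j|\le\omega_j/\ell$. These intervals are disjoint. On the $j$-th one, $|\cos(\ell\omega/2)|\le\omega_j/2\le\frac12$. So the numerator in (16) is at least $3$, and the denominator is at most $(2+\eta)^2\omega_j^2$. Thus

$$\psi(\ell)\ge\frac6{\pi^2(2+\eta)^2}\sum_{j\ge0:\ (2j+1)\pi\le\ell}\frac1{2j+1},$$

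which tends to infinity with $\ell$. For large $\ell$ we therefore have $\Lambda=\gamma L\eta\,\psi(\ell)/4>1$.

Choose an integer $N$ and a number $\chi>1$ with $\sum_{j<N}b_j\chi^{-j-1}\ge1$. Since $b_0>0$ and $\Phi_0>0$, all $\Phi_t$ are positive. Induction in (15) gives $\Phi_t\ge\chi^t\min_{j<N}\chi^{-j}\Phi_j$ for all $t$. ∎

## V. Examples

In this section we evaluate (3) analytically for several delay distributions. We take $K\le n$ and the shifted exponential compute times used in [1], so that $\kappa=\mu$.

First, let the uplink and downlink delays be exponential with means $T_w$ and $T_m$. Since $\mathbb P(Z\le t)\ge\frac12\min\{1,t/T_m\}$, condition (3) holds with $\delta=\frac14$ and

$$\theta=\max\Big\{2\mu,\ 2T_w,\ \sqrt{2K\mu T_m/n}\Big\}.$$

The two links enter (1) symmetrically. Here the downlink enters only through a square root, and its contribution vanishes as $n/K$ grows.

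Second, let $Z$ be uniform on $[z_0,z_1]$. The downlink condition holds once $\theta\ge\max\{\mu,\ z_0+\sqrt{K\mu(z_1-z_0)/n}\}$. For large $n/K$, essentially only the smallest possible downlink delay matters. This is consistent with the simulations in [1], where the gap between (1) and the observed staleness grows with $n/K$ and with the delay variance.

Third, let $\mathbb P(Y>t)=\mathbb P(Z>t)=\sqrt{\mu/t}$ for $t\ge\mu$. Both means are infinite, and so is (1). Nevertheless, (3) holds with $\theta=16\mu$ and $\delta=\frac14$. For $\zeta=0$, the time bound (13) has the same order as it does with instantaneous communication.

Finally, let $\zeta=0$. Suppose that all downlinks and $60\%$ of the uplinks deliver within time $\mu$. The other $40\%$ of the uplinks may have any delay distributions, including constants chosen with knowledge of the objective and the step size. Then (13) holds with $\theta=\mu$.

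## VI. Conclusion

We analyzed unmodified asynchronous SGD with workers that never idle, for smooth objectives and compute times with bounded mean residual life. Under i.i.d. delays, its rate is controlled by the time within which a strict majority of the gradients arrive, together with a low quantile of the downlink delay. The expected staleness need not be finite.

The threshold one half is sharp for guarantees that hold over all delay distributions, although a particular distribution may behave well below it. We have not optimized the powers of $\delta$. Heavy-tailed compute times, correlated delays and function-value rates for convex objectives are not covered by our analysis.

## References

[1] H. Al-Lawati and S. C. Draper, "Gradient staleness in asynchronous optimization under random communication delays," in *Proc. ICASSP*, 2022.

[2] A. Agarwal and J. C. Duchi, "Distributed delayed stochastic optimization," in *Proc. NeurIPS*, 2011.

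[3] X. Lian, Y. Huang, Y. Li, and J. Liu, "Asynchronous parallel stochastic gradient for nonconvex optimization," in *Proc. NeurIPS*, 2015.

[4] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," *J. Mach. Learn. Res.*, 2020.

[5] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," arXiv:2106.11879.

[6] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," arXiv:2206.08307.

[7] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," arXiv:2206.07638.

[8] "Delay-independent constant stepsizes suffice for pure asynchronous SGD," arXiv:2612.47628.

[9] A. Attia, O. Gaash, and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," arXiv:2408.07503.

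[10] A. Maranjyan, A. Tyurin, and P. Richtárik, "Ringmaster ASGD: The first asynchronous SGD with optimal time complexity," arXiv:2501.16168.

[11] J. Sun, D. Yao, X. Gong, T. Rabbani, M. Zaheer, and T. Li, "Asynchronous heavy-tailed optimization," arXiv:2602.18002.

[12] S. Erickson and M. Johansson, "Clipping makes distributed and federated asynchronous SGD robust to stragglers," arXiv:2606.13287.

[13] Z. Peng, Y. Xu, M. Yan, and W. Yin, "On the convergence of asynchronous parallel iteration with unbounded delays," arXiv:1612.04425.

[14] X. Zhang, J. Liu, and Z. Zhu, "Taming convergence for asynchronous stochastic gradient descent with unbounded delay in non-convex learning," arXiv:1805.09470.

[15] A. Redder, A. Ramaswamy, and H. Karl, "Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays," arXiv:2305.07091.

[16] R. Islamov, M. Safaryan, and D. Alistarh, "AsGrad: A sharp unified analysis of asynchronous-SGD algorithms," arXiv:2310.20452.

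[17] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Proc. NeurIPS*, 2020.

[18] N. D. Hayes, "Roots of the transcendental equation associated with a certain difference-differential equation," *J. London Math. Soc.*, 1950.

[19] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.

[20] A. Koloskova, R. McKenna, Z. Charles, K. Rush, and H. B. McMahan, "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," in *Proc. NeurIPS*, 2023.

[21] P. Gács and D. Szász, "On a problem of Cox concerning point processes in $\mathbb R^k$ of 'controlled variability'," *Ann. Probab.*, 1975.

[22] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218.
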